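\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\begin{document}

\title{Sharp Asymptotic Width of Portfolio Confidence Corridors in the Generalized Additive Partially Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

In the generalized additive partially linear model, components that look linear are replaced by lines, and the fitted score is then applied to a large portfolio of firms. We determine how far confidence corridors for these scores can be narrowed. We assume $n$ independent observations from an exponential family, bounded covariates with a regular design, and a fixed number $d$ of components whose second derivatives are bounded by a known constant. The scores of $n^{\gamma+o(1)}$ new firms must all be covered at once, uniformly over the model. For every pattern of linear and nonlinear components, we find the sharp constant $W$ for which length $W(\log n/n)^{2/5}$ suffices, in the worst case, for all but a vanishing fraction of the firms. The lower bound holds for every procedure, and a spline-backfitted kernel corridor comes arbitrarily close to it without knowing the pattern. Suppose that $\gamma=1$ and that the components carry equal information. Then $W$ is proportional to $d^{3/5}$ for $d\geq5$ nonlinear components. If all components happen to be linear, $W$ is the same positive number for every $d\geq6$. If ten or more are nonlinear, not knowing that the others are linear costs nothing to first order.

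\section{Introduction}

The generalized additive partially linear model (GAPLM) relates a response $Y$ to covariates $\bZ=(\bT,\bX)$ through
\begin{equation}
\E(Y|\bZ)=b'\{\eta(\bZ)\},\qquad
\eta(\bZ)=\beta^{\top}\bT+\sum\nolimits_{\alpha=1}^{d}m_\alpha(X_\alpha).
\label{model}
\end{equation}
Here $b$ is known, the first entry of $\bT$ is $1$, and $\bX\in[0,1]^d$. In credit scoring, $Y$ indicates default, $b'$ is the logistic function and $\eta$ is the score of a firm.

Liu, H\"ardle and Zhang \cite{LHZ} studied Model (\ref{model}) by the spline-backfitted kernel (SBK) method of \cite{WY,LYH} and, following \cite{ZLYH}, gave a simultaneous confidence corridor (SCC) for each $m_\alpha$. In their application the SCCs suggest that one of eight components is linear. That component is replaced by a line in order to gain precision, and thousands of held-out firms are then scored. We ask how much precision this procedure, or any other, can gain if the statement made about those firms is to remain valid. The difficulty is that a component which passes a test of linearity need not be linear.

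For a single curve with bounded second derivative, the optimal sup-norm rate is
\[
r_n=(\log n/n)^{2/5}.
\]
The undersmoothed SCCs of \cite{LHZ} have width of larger order. Exact constants for sup-norm estimation were found in \cite{Kor,Don}, and for additive functions in \cite{Ber}. Confidence sets that are honest, meaning valid uniformly over the model, cannot shrink at a faster rate at a linear function \cite{Low,GW}. Adaptation of the rate becomes possible if some functions are removed from the model \cite{HN}, or if the band may miss a small part of the curve \cite{CLM}. Sharp constants for adaptive inference are known for a single linear functional \cite{AK} and for bands under shape restrictions \cite{Dum}. Componentwise bands in additive regression were recently studied in \cite{KC}. None of these results says how the errors of several components combine over a portfolio. For fixed $d$ this question is decided by the constant.

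In this paper we find that constant. It solves an allocation problem, which can be explained as follows. Each covariate has about $N=n^{1/5}$ resolvable values. Say that an error in $m_\alpha$ has \emph{cost} $c$ if it can occur at a fraction $N^{-c}$ of these values. A portfolio of $n^\gamma=N^{5\gamma}$ firms meets a combination of errors only if each cost is at most $1$ and the costs sum to at most $5\gamma$. In a nonlinear component, an error of $\sqrt{2\rho\log N}$ standard deviations costs $\rho$. In a component that looks linear it costs $1/2+2\rho$: bumps of this size must be rarer than $N^{-1/2-\rho}$ to escape detection, and a fraction $N^{-\rho}$ of them is masked by the noise. Because of the fixed charge $1/2$, only a bounded number of linear components can contribute to the width.

Several ingredients are borrowed. The detection boundary for sparse mixtures is due to \cite{Ing}, and our tests are the exceedance counts behind higher criticism \cite{DJ}. The bump and the kernel come from optimal recovery \cite{Don,Leo}. When all components are nonlinear, the allocation problem resembles those for generalized random energy models \cite{BK}. The lower bound uses a switching argument of the kind common in probabilistic combinatorics. To our knowledge, the constant and its consequences for the GAPLM are new.

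Section 2 lists the assumptions. Section 3 defines the constant and states the lower bound. Section 4 constructs a corridor that matches it. Section 5 evaluates the constant in two examples. The proofs are collected in the Appendix.

\section{Model assumptions}

The number $d$ and the law of $\bZ$ are fixed as $n\to\infty$. We use the following assumptions.

\begin{enumerate}
\item[(A1)] \textit{The score $\eta$ lies in the class $\Theta$ defined by $|\beta|\leq C_0$, $\int_0^1m_\alpha=0$, $\|m_\alpha\|_\infty\leq C_0$ and $|m_\alpha'(x)-m_\alpha'(x')|\leq L|x-x'|$ for all $\alpha$. The constant $L>0$ is known.}
\item[(A2)] \textit{$b\in C^3(\mathbb{R})$, $b''>0$, and $\mathrm{var}(Y|\bZ)=b''\{\eta(\bZ)\}$.}
\item[(A3)] \textit{$\E[|Y-b'\{\eta(\bZ)\}|^{2+\nu}\,|\,\bZ]\leq C_1$ for some $\nu\in(1/2,1]$.}
\item[(A3')] \textit{Given $\bZ$, the response has density $\exp[y\eta(\bZ)-b\{\eta(\bZ)\}]$ with respect to a fixed $\sigma$-finite measure whose log Laplace transform is $b$.}
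\item[(A4)] \textit{$\bX$ has a continuous positive density on $[0,1]^d$, with marginals $f_\alpha$.}
\item[(A5)] \textit{The observations $(\bZ_i,Y_i)$, $1\leq i\leq n$, are i.i.d. The portfolio $\bZ_k^*=(\bT_k^*,\bX_k^*)$, $1\leq k\leq M$, consists of further independent copies of $\bZ$, and $\log M/\log n\to\gamma\in(0,\infty)$.}
\item[(A6)] \textit{$\bT$ is bounded, its conditional law given $\bX=\bx$ is weakly continuous in $\bx$, and the eigenvalues of $\E(\bT\bT^\top|\bX=\bx)$ are bounded away from zero.}
\end{enumerate}

Assumption (A3') implies (A3) and is needed only for the lower bound. A known dispersion parameter is absorbed by rescaling $Y$ and $b$. The centering in (A1) is a convention, since $\bT$ contains an intercept.

For $S\subseteq\{1,\ldots,d\}$, let
\[
\Theta_S=\{\eta\in\Theta: m_\alpha\text{ is linear for every }\alpha\notin S\}.
\]
We work with two sets $S\subseteq A$, where $q=|A|\geq1$. The statistician knows that $\eta\in\Theta_A$, while in fact $\eta\in\Theta_S$. The choice $A=\{1,\ldots,d\}$ means that linearity must be learned from the data, and $A=S$ means that it is known in advance.

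A \emph{portfolio corridor} is a family of intervals $C_1^*,\ldots,C_M^*$, which may depend on the sample and on the whole portfolio. It is \emph{honest on $\Theta_A$ at level $p\in(0,1]$} if
\begin{equation}
\liminf_{n\to\infty}\inf_{\eta\in\Theta_A}
\Pr\nolimits_\eta\{\eta(\bZ_k^*)\in C_k^*\text{ for all }k\leq M\}\geq p.
\label{honest}
\end{equation}
Applying $b'$ to the intervals gives a corridor for the conditional means, for example the default probabilities. We write $|C_k^*|$ for length and put
\[
N=\lceil n^{1/5}\rceil,\qquad h_n=(\log n/n)^{1/5},\qquad u=\sqrt{2\log N}.
\]

\section{Lower bounds}

Let $\mathcal{G}$ be the set of functions on $\mathbb{R}$ whose derivative is Lipschitz with constant $1$, and define
\begin{equation}
C_*=\sup\{g(0):g\in\mathcal{G},\ \|g\|_2\leq1\}.
\label{recovery}
\end{equation}
We use the known fact that this supremum is attained by a compactly supported function $\psi_*$, see \cite{Leo}. The information and the weight of component $\alpha$ are
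\[
D_\alpha(x)=f_\alpha(x)\,\E[b''\{\eta(\bZ)\}|X_\alpha=x],\qquad
w_\alpha(x)=C_*L^{1/5}\left\{\frac{2}{5D_\alpha(x)}\right\}^{2/5}.
\]
By (A2), (A4) and (A6), both are positive and continuous in $(\eta,x)$ on the compact set $\Theta\times[0,1]$, where $\Theta$ carries the sup norm.

Denote $\Delta=\{\bc\in[0,1]^A:\sum_\alpha c_\alpha\leq5\gamma\}$ and $\rho(c)=(2c-1)_+/4$, and let
\[
F_\alpha(c,c')=
\begin{cases}
2\{(\sqrt{c}+\sqrt{c'})/2\}^{4/5},&\alpha\in S,\\
\rho(c)^{2/5}+\rho(c')^{2/5},&\alpha\in A\setminus S.
\end{cases}
\]
The sharp constant is
\begin{equation}
W_{S,A}(\bx)=\max_{\bc,\bc'\in\Delta}\sum\nolimits_{\alpha\in A}w_\alpha(x_\alpha)F_\alpha(c_\alpha,c'_\alpha).
\label{W}
\end{equation}
The vectors $\bc$ and $\bc'$ are the costs spent at the upper and at the lower end of an interval. Let $V_{S,A}(\bx)\leq W_{S,A}(\bx)$ be the same maximum restricted to $\bc=\bc'$. The two agree if $S=\emptyset$. They also agree if $S=A$, because $\Delta$ is convex and
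\begin{equation}
F_\alpha(c,c')\leq2\{(c+c')/2\}^{2/5},\qquad\alpha\in S.
\label{concave}
\end{equation}

\begin{theorem}\label{thm:lower}
Under Assumptions (A1), (A2), (A3') and (A4)--(A6), consider any portfolio corridor that is honest on $\Theta_A$ at level $p$. Let $\eta^0\in\Theta_S$ have components with $\|m_\alpha^0\|_\infty<C_0$. Let $\mathcal{B}=\prod_\alpha I_\alpha\subseteq[0,1]^d$ be a box of positive volume such that each $m_\alpha^0$ is linear on $I_\alpha$. Evaluate $V_{S,A}$ and $W_{S,A}$ at $\eta^0$, and fix $\epsilon>0$.

(i) There are $\eta_n\in\Theta_S$ with $\|\eta_n-\eta^0\|_\infty=O(r_n)$ such that
\[
\liminf_{n\to\infty}\Pr\nolimits_{\eta_n}\Big[\#\big\{k:\bX_k^*\in\mathcal{B},\ |C_k^*|<\{V_{S,A}(\bX_k^*)-\epsilon\}r_n\big\}\leq\epsilon M\Big]\geq p.
\]
If $S=\emptyset$, one can take $\eta_n=\eta^0$.

(ii) There are $\epsilon'>0$ and $\eta_n\in\Theta_S$ with $\|\eta_n-\eta^0\|_\infty=O(r_n)$ such that
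\[
\liminf_{n\to\infty}\Pr\nolimits_{\eta_n}\Big[\#\big\{k:\bX_k^*\in\mathcal{B},\ |C_k^*|\geq\{W_{S,A}(\bX_k^*)-\epsilon\}r_n\big\}\geq\epsilon'M\Big]\geq p.
\]
\end{theorem}

The corridor in Theorem \ref{thm:lower} is allowed to use the law of $\bZ$. If $\eta^0$ is linear, one can take $\mathcal{B}=[0,1]^d$, and part (i) then concerns nearly every firm.

The theorem applies arbitrarily close to any $(\eta,\bx)\in\Theta_S\times[0,1]^d$. Indeed, it suffices to set $m_\alpha''$ to zero on a short interval around $x_\alpha$, recenter, and multiply by a number slightly less than one.

\section{Spline-backfitted kernel corridors}

We now build a corridor that uses $A$, $L$ and $\gamma$, but not $S$. It has one tuning constant $\delta$, with $1/\delta$ an integer and $0<2\delta<\min(2\nu-1,1/4)$. Let $\mathcal{C}=\{0,\delta,2\delta,\ldots,1\}$, and call $0,1/N,\ldots,1$ the grid points.

\medskip\noindent\textit{Spline step.} Let $n_0=\lfloor n/\log n\rfloor$. Let $G_n$ be the space of functions $\mathbf{a}^\top\mathbf{t}+\sum_\alpha g_\alpha(x_\alpha)$, where each $g_\alpha$ is a linear spline on $\lceil n^{1/4}\rceil$ equal intervals with $\int g_\alpha=0$. Define
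\[
\hat\eta=\hat\beta^\top\mathbf{t}+\sum\nolimits_\alpha\hat m_\alpha
=\mathop{\rm argmax}_{g\in G_n}\sum\nolimits_{i\leq n_0}[Y_ig(\bZ_i)-b\{g(\bZ_i)\}],
\]
and let $\hat\ell_\alpha$ be the $L^2[0,1]$ projection of $\hat m_\alpha$ on the linear functions.

\medskip\noindent\textit{Kernel step.} Fix $\alpha\in A$ and cut $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. Write $\hat\eta_i=\hat\eta(\bZ_i)$. For $v$ in a bin $I$, put
\[
n_I=\sum b''(\hat\eta_i),\qquad
R_\alpha(v)=n_I^{-1}\sum\{b''(\hat\eta_i)\hat m_\alpha(X_{i\alpha})+Y_i-b'(\hat\eta_i)\},
\]
where both sums run over $i>n_0$ with $X_{i\alpha}\in I$. A \emph{smoother} is one of the following finitely many pairs $(K,h)$, each with a bias constant $B_K$:
\begin{itemize}
\item $K=K_*=\psi_*/\int\psi_*$ and $h=j\delta h_n$, $1\leq j\leq\delta^{-2}$, with $B_K=C_*-\|K_*\|_2$;
\item $K(v)=(4-6v)1_{[0,1]}(v)$ or its mirror image, and $h=h_n$, with $B_K=1$.
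\end{itemize}
A smoother is used only at grid points $x$ with $x+h\,\mathrm{supp}\,K\subseteq[0,1]$. With $K_h(v)=K(v/h)/h$, define
\begin{gather*}
\check m(x)=\int K_h(v-x)R_\alpha(v)\,dv,\qquad
\sigma^2(x)=\sum\nolimits_In_I^{-1}\Big\{\int_IK_h(v-x)\,dv\Big\}^2,\\
e=LB_Kh^2+N^{-2},\qquad
\tau(x)=\{\check m(x)-\hat\ell_\alpha(x)\}/\sigma(x).
\end{gather*}
The dependence of these four quantities on $\alpha$ and $(K,h)$ is suppressed.

\medskip\noindent\textit{Testing step.} Let $\rho_c=\max\{\rho(c),\delta\}$, and let $\Phi$ be the standard normal cdf. Component $\alpha$ is \emph{declared linear} if, for every smoother and every $\rho\in\{\rho_c:c\in\mathcal{C}\}$,
\begin{equation}
\sum\nolimits_x\big[1\{|\tau(x)|>2u\sqrt\rho\}-2\Phi(-2u\sqrt\rho)\big]\leq N^{1/2-2\rho+\delta}.
\label{test}
\end{equation}

\medskip\noindent\textit{Allocation step.} At a grid point $x$ and a cost $c\in\mathcal{C}$, each smoother offers the upper and lower bounds
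\begin{equation}
\check m(x)\pm\{e+\sigma(x)u\sqrt{c+2\delta}\}.
\label{typeI}
\end{equation}
If $\alpha$ is declared linear and $|\tau(x)|\leq\sqrt u$, it also offers
\begin{equation}
\hat\ell_\alpha(x)\pm\{e+\sigma(x)u\sqrt{\rho_c+4\delta}\}.
\label{typeII}
\end{equation}
Let $U_\alpha^+(x,c)$ be the smallest upper bound offered and $U_\alpha^-(x,c)$ the largest lower bound. At the vertices of the product grid in $[0,1]^A$, put
\[
U^+(\bx)=\max_{\bc\in\Delta\cap\mathcal{C}^A}\sum_{\alpha\in A}U_\alpha^+(x_\alpha,c_\alpha),\qquad
U^-(\bx)=\min_{\bc\in\Delta\cap\mathcal{C}^A}\sum_{\alpha\in A}U_\alpha^-(x_\alpha,c_\alpha).
\]
Extend both by multilinear interpolation. The SBK portfolio corridor is
\begin{equation}
C_k^*=\hat\beta^\top\bT_k^*+\sum_{\alpha\notin A}\hat\ell_\alpha(X_{k\alpha}^*)
+\Big[U^-(\bX_k^*)-\frac{dL+1}{N^2},\ U^+(\bX_k^*)+\frac{dL+1}{N^2}\Big].
\label{corridor}
\end{equation}
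An interval with reversed endpoints is empty. If $\hat\eta$ is not uniquely defined or a bin is empty, we set $C_k^*=\mathbb{R}$.

\begin{theorem}\label{thm:upper}
Under Assumptions (A1)--(A6), fix $\epsilon>0$. If $\delta$ is small enough, the corridor (\ref{corridor}) has the following properties.

(i) It is honest on $\Theta_A$ at level $1$.

(ii) For some constant $C$, $\inf_{\eta\in\Theta_A}\Pr_\eta(\max_k|C_k^*|\leq Cr_n)\to1$.

(iii) For every $S\subseteq A$, with $W_{S,A}$ evaluated at $\eta$,
\[
\sup_{\eta\in\Theta_S}\E_\eta\Big[M^{-1}\#\big\{k:|C_k^*|>\{W_{S,A}(\bX_k^*)+\epsilon\}r_n\big\}\Big]\to0.
\]
\end{theorem}

Under (A3'), the constant is sharp in the following sense. Take any continuous function of $(\eta,\bx)\in\Theta_S\times[0,1]^d$ that is smaller than $W_{S,A}$ at some point. By Theorem \ref{thm:lower}(ii) and the remark after it, no corridor that is honest on $\Theta_A$ at a positive level satisfies (iii) with this function in place of $W_{S,A}+\epsilon$.

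The next corollary evaluates the constant.

\begin{corollary}\label{cor}
Let $A=\{1,\ldots,d\}$. Then $W_{\emptyset,A}(\bx)\leq2\cdot6^{3/5}\gamma\max_\alpha w_\alpha(x_\alpha)$, and $W_{\emptyset,A}(\bx)=0$ if and only if $\gamma\leq1/10$. If $\gamma=1$ and $w_\alpha(x_\alpha)=w$ for all $\alpha$, then at $\bx$:

(i) $W_{A,A}=2wd$ for $d\leq5$, and $W_{A,A}=2w\,5^{2/5}d^{3/5}$ for $d\geq5$;

(ii) $W_{\emptyset,A}=2w\,4^{-2/5}d$ for $d\leq5$, and $W_{\emptyset,A}=2w\,6^{3/5}$ for $d\geq6$;

(iii) $W_{S,A}=W_{S,S}$ whenever $|S|\geq10$.

\noindent In these three cases $V_{S,A}=W_{S,A}$.
\end{corollary}

\section{Examples}

Both examples are calculations of the first-order constant. The terms that it neglects are smaller only by powers of $\log n$, so the numbers should not be read as finite-sample lengths.

\subsection{Example 1}

Let $Y$ be Gaussian with unit variance, let $A=\{1,\ldots,d\}$, and let the covariates $X_\alpha$ have uniform marginals. Then $D_\alpha=1$, and all weights equal $w=C_*L^{1/5}(2/5)^{2/5}$, whatever the dependence between the covariates. Table \ref{tab} gives the optimal half-length in units of $wr_n$.

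In the first row the portfolio is so large that the componentwise widths add up. For a portfolio as large as the sample, adding them is wasteful as soon as $d>5$. At a linear truth, the least favorable alternative hides bumps in six components at cost $5/6$ each, and further components do not change the constant.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline\hline
$d$&2&5&6&8&12&20\\\hline
$S=A$, $\gamma\geq d/5$&2&5&6&8&12&20\\
$S=A$, $\gamma=1$&2&5&5.58&6.63&8.45&11.49\\
$S=\emptyset$, $\gamma=1$&1.15&2.87&2.93&2.93&2.93&2.93\\\hline
\end{tabular}
\caption{Values of $W_{S,A}/(2w)$ for equal weights.}
\label{tab}
\end{table}

\subsection{Example 2}

The credit application in \cite{LHZ} has eight components, one of which is judged linear. Its cross-validation folds are proportional in size to the training sample, so we take $\gamma=1$. We idealize the weights as equal.

With no linear component, $W/(2w)\approx6.63$. If one component is known in advance to be linear, the value is $5^{2/5}7^{3/5}\approx6.12$. If its linearity has to be learned, the value is
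\begin{equation}
(7+2^{-2/3})^{3/5}(9/2)^{2/5}\approx6.18.
\label{credit}
\end{equation}
Thus the passage from the additive to the partially linear model can honestly shorten the intervals by about $6.8\%$, compared with $7.7\%$ under known structure.

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

\subsection{Preliminaries}

The letter $C$ denotes constants that depend neither on $n$ nor on $\eta$. We repeatedly use
\[
r_n=h_n^2,\qquad nr_n^2h_n=\log n,\qquad Nh_n\sim(\log n)^{1/5}.
\]

\begin{lemma}\label{lem:kernel}
(i) The kernel of every smoother satisfies $|\int Kg-g(0)|\leq B_K$ for all $g\in\mathcal{G}$, and $\int Kg=g(0)$ for linear $g$.

(ii) For every $\epsilon_1>0$ there is a compactly supported $\psi\in\mathcal{G}$ with $\int\psi=0$, $\|\psi\|_2=1$ and $\psi(0)\geq(1-\epsilon_1)C_*$.
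\end{lemma}

\noindent\textsc{Proof.} (i) For the one-sided kernels, $\int K=1$, $\int vK(v)\,dv=0$ and $\int v^2|K(v)|\,dv/2\leq1$, so Taylor's formula applies.

For $K_*$ we give the usual optimal recovery argument. The map $g\mapsto a^2g(\cdot/a)$ preserves $\mathcal{G}$. Hence $\|\psi_*\|_2=1$, and $\psi_*$ has minimal norm in the convex set $\{g\in\mathcal{G}\cap L^2:g(0)=C_*\}$. It follows that $\int\psi_*g\geq1$ on this set. Any element of $\mathcal{G}$ agrees on a given bounded interval with a compactly supported element of $\mathcal{G}$. Therefore
\[
\int\psi_*\{g-g(0)+C_*\}\geq1\quad\text{for all }g\in\mathcal{G}.
\]
Taking $g=0$ shows that $\int\psi_*>0$. Dividing by $\int\psi_*=1/\|K_*\|_2$ gives $\int K_*g-g(0)\geq\|K_*\|_2-C_*$, and the same holds for $-g$. Applying the resulting bound to all multiples of a linear function gives the last assertion.

(ii) Take a smooth probability density $\chi$ supported in $[1,2]$. For large $a$, the function $\psi_*-a^{-1}\chi(\cdot/a)\int\psi_*$ lies in $\mathcal{G}$, since its two terms have disjoint supports. It has integral zero and squared norm between $1$ and $1+C/a$. Divide it by its norm.\hfill$\square$

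\subsection{Lower bounds}

In this subsection $D_\alpha$ and $w_\alpha$ are evaluated at $\eta^0$. For each $\alpha\in A$, cut $I_\alpha$ into equal \emph{cells} whose length is of exact order $h_n$. There are $o(N)$ cells. Suppose that cell $j$ carries a finite list of \emph{bumps} $g_{\alpha jl}$, $l\geq1$, whose number depends only on $\alpha$. Put $g_{\alpha j0}=0$. We impose two conditions.

\begin{enumerate}
\item[(B1)] The bump $g_{\alpha jl}$ vanishes outside its cell and is bounded by $Cr_n$. Uniformly in $j$, $n\int g_{\alpha jl}^2D_\alpha=\{2\rho_{\alpha l}+o(1)\}\log N$ for a fixed $\rho_{\alpha l}>0$. Its cost, defined by $c_{\alpha l}=\rho_{\alpha l}$ for $\alpha\in S$ and $c_{\alpha l}=1/2+2\rho_{\alpha l}$ otherwise, is less than $1$.
\item[(B2)] There is $\eta_*$ with $\|\eta_*-\eta^0\|_\infty\leq Cr_n$ such that, for every array of labels $\omega=(\omega_{\alpha j})$, the score $\eta_\omega=\eta_*+\sum_{\alpha,j}g_{\alpha j\omega_{\alpha j}}(x_\alpha)$ lies in $\Theta_A$. It lies in $\Theta_S$ if $\omega_{\alpha j}=0$ for all $\alpha\notin S$.
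\end{enumerate}

Put $c_{\alpha0}=0$, and call $\bl=(l_\alpha)_{\alpha\in A}$ \emph{affordable} if $\sum_\alpha c_{\alpha l_\alpha}<5\gamma$. For a firm $k$ with $\bX_k^*\in\mathcal{B}$, let $j_\alpha(k)$ be the cell containing $X_{k\alpha}^*$. Call such a firm \emph{$\bl$-missed} if $C_k^*$ does not contain
\begin{equation}
\eta_*(\bZ_k^*)+\sum\nolimits_{\alpha\in A}g_{\alpha,j_\alpha(k),l_\alpha}(X_{k\alpha}^*).
\label{target}
\end{equation}
This property depends only on the data, by which we mean the sample and the portfolio.

\begin{lemma}\label{lem:plant}
Under the assumptions of Theorem \ref{thm:lower}, (B1) and (B2), fix $\epsilon_0>0$. There are $\eta_n\in\Theta_S$ of the form $\eta_\omega$ under which, with probability at least $p-o(1)$, at most $\epsilon_0M$ firms are $\bl$-missed for some affordable $\bl$. If $S=\emptyset$, one can take $\eta_n=\eta_*$.
\end{lemma}

\noindent\textsc{Proof.} Choose $\delta_0\in(0,1/2)$ such that $c_{\alpha l}+\delta_0<1$ for all bumps and $\sum_\alpha c_{\alpha l_\alpha}+q\delta_0<5\gamma$ for all affordable $\bl$. Draw the labels independently, with
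\[
\Pr(\omega_{\alpha j}=l)=
\begin{cases}N^{-\delta_0},&\alpha\in S,\\N^{-1/2-\rho_{\alpha l}-\delta_0},&\alpha\in A\setminus S,\end{cases}
\qquad l\geq1,
\]
and the remaining mass at $0$. Let $Q$ be the joint law of $\omega$ and of data generated from $\eta_\omega$. Define $Q_0$ in the same way, but with all labels for $\alpha\notin S$ set to zero. Call $\omega$ \emph{sparse} if it has at most $N^{1-\delta_0}$ nonzero labels. By Markov's inequality, $\omega$ is sparse with probability tending to one.

\medskip\noindent\textit{Step 1: the laws of the data under $Q$ and $Q_0$ are at total variation distance $o(1)$.}
Fix the labels for $\alpha\in S$, and let $\eta'$ be the score with all other labels zero. Let $g=\sum_{\alpha\in A\setminus S}g_\alpha$ be the sum of the remaining bumps, and let $g'$ be an independent copy. The likelihood ratios $\mathrm{LR}_g$ of $\eta'+g$ against $\eta'$ satisfy
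\begin{align*}
\E_{\eta'}(\mathrm{LR}_g\mathrm{LR}_{g'})
&=\big[\E\exp\{b(\eta'+g+g')-b(\eta'+g)-b(\eta'+g')+b(\eta')\}\big]^n\\
&\leq\exp\Big[\{1+o(1)\}\,n\sum\nolimits_{\alpha,\alpha'}\E\{b''(\eta^0)|g_\alpha g'_{\alpha'}|\}\Big],
\end{align*}
because the second difference of $b$ equals $b''(\eta^0)gg'\{1+O(r_n)\}$.

Restrict both $g$ and $g'$ to have at most $N^{1/2-\delta_0}$ bumps, an event of probability $1-o(1)$. By (A4), the terms with $\alpha\neq\alpha'$ then contribute at most $Cnr_n^2h_n^2N^{1-2\delta_0}=o(1)$ to the exponent. Among the terms with $\alpha=\alpha'$, a cell contributes only if its two labels $l,l'$ are nonzero. By the Cauchy--Schwarz inequality, it then contributes at most $\{\rho_{\alpha l}+\rho_{\alpha l'}+o(1)\}\log N$.

Now average over the independent labels. The restricted mixture of the $\mathrm{LR}_g$ has mean $1-o(1)$ and second moment at most
\[
\{1+o(1)\}\big(1+N^{-1-2\delta_0+o(1)}\big)^{qN}=1+o(1).
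\]
It therefore tends to $1$ in $L^1$, uniformly in the fixed labels. This proves Step 1.

\medskip\noindent\textit{Step 2: changing one label.} Let
\[
\xi_{\alpha jl}=\sum\nolimits_{i\leq n}g_{\alpha jl}(X_{i\alpha})[Y_i-b'\{\eta_*(\bZ_i)\}].
\]
Call a cell \emph{quiet} if $|\xi_{\alpha jl}|\leq(\log n)^{3/4}$ for all $l$. This too depends only on the data. Let $\mathcal{D}$ be the event that the following hold uniformly over cells and bumps:
\begin{itemize}
\item at most $Cnh_n^2$ observations fall in both of two cells of different components;
\item $\sum_ib''\{\eta^0(\bZ_i)\}g_{\alpha jl}^2(X_{i\alpha})=\{2\rho_{\alpha l}+o(1)\}\log N$.
\end{itemize}
By Bernstein's inequality, $\Pr(\mathcal{D})\to1$ for a suitable deterministic $o(1)$.

Suppose that $\mathcal{D}$ holds, that $\omega$ has at most $2N^{1-\delta_0}$ nonzero labels, and that $\omega_{\alpha j}=0$. On this cell, $\eta_\omega-\eta_*$ consists of bumps of other components, so
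\begin{equation}
\Big|\sum\nolimits_ig_{\alpha jl}(X_{i\alpha})[b'\{\eta_\omega(\bZ_i)\}-b'\{\eta_*(\bZ_i)\}]\Big|
\leq Cnr_n^2h_n^2N^{1-\delta_0}=o(1).
\label{leak}
\end{equation}
Given $\omega$ and the covariates, $\xi_{\alpha jl}$ thus has mean $o(1)$ and variance $O(\log n)$. By Chebyshev's inequality, uniformly over cells,
\begin{equation}
Q(\text{the cell has label }0\text{ and is quiet})\to1.
\label{quiet}
\end{equation}
By (\ref{leak}) and Taylor's formula, changing $\omega_{\alpha j}$ from $0$ to $l\geq1$ adds $\xi_{\alpha jl}-\{\rho_{\alpha l}+o(1)\}\log N$ to the log-likelihood. If the cell is quiet, the change therefore multiplies the joint density of $\omega$ and the data by
\begin{equation}
N^{-\kappa_{\alpha l}+o(1)},\qquad\kappa_{\alpha l}=c_{\alpha l}+\delta_0,
\label{switch}
\end{equation}
where the $o(1)$ is uniform. Put $\kappa_{\alpha0}=0$.

\medskip\noindent\textit{Step 3: counting.} Fix an affordable $\bl$, and write $\kappa_\alpha=\kappa_{\alpha l_\alpha}$ and $\kappa=\sum_\alpha\kappa_\alpha$. Choose $\zeta>0$ with $\kappa+2\zeta<5\gamma$ and $\kappa_\alpha+(q+2)\zeta<1$ for all $\alpha$. Then $R=MN^{-\kappa-\zeta}\to\infty$.

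Let $H_\alpha$ be the set of quiet cells of component $\alpha$ with label $l_\alpha$. Resetting one label to zero and using (\ref{switch}) gives
\[
\E_Q(|H_\alpha|;\ \mathcal{D},\ \omega\text{ sparse})\leq N^{1-\kappa_\alpha+o(1)}.
\]
Hence $|H_\alpha|\leq N^{1-\kappa_\alpha+\zeta}$ for all $\alpha$, with probability tending to one. In that case, for any firm $k$ in $\mathcal{B}$, the set of cell vectors
\[
\Gamma_k=\prod\nolimits_\alpha\big(H_\alpha\cup\{j_\alpha(k)\}\big)\ \Big\backslash\ \prod\nolimits_\alpha H_\alpha
\]
has at most $\sum_\alpha\prod_{\alpha'\neq\alpha}(|H_{\alpha'}|+1)\leq CN^{q-\kappa-3\zeta}$ elements.

The other firms are independent of $\omega$, of the sample and of firm $k$. Each of them has a given cell vector with probability at most $Ch_n^q$. The conditional expected number of them in $\Gamma_k$ is thus at most $MN^{-\kappa-3\zeta+o(1)}=o(R)$. Consequently, uniformly in $k$,
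\begin{equation}
Q(\bX_k^*\in\mathcal{B}\text{ and more than }R\text{ firms lie in }\Gamma_k)\to0.
\label{crowd}
\end{equation}

\medskip\noindent\textit{Step 4: switching.} Call a firm \emph{exposed} if it is $\bl$-missed and its cell vector lies in $\prod_\alpha H_\alpha$. Let $\mathcal{N}$ be the number of exposed firms. The true score of an exposed firm is (\ref{target}). Hence $\mathcal{N}=0$ on the event $\mathcal{E}$ that all true scores are covered.

Let $\mathcal{E}_k$ be the event that $\mathcal{E}$ and $\mathcal{D}$ hold, $\omega$ is sparse, firm $k$ is $\bl$-missed, its $q$ cells are quiet and have label $0$, and at most $R$ firms lie in $\Gamma_k$. On $\mathcal{E}_k$, change the labels of these $q$ cells to $\bl$ and leave the data unchanged. For fixed data this map is injective. By (\ref{switch}), it multiplies the joint density by $N^{-\kappa+o(1)}$.

The change replaces each $H_\alpha$ by $H_\alpha\cup\{j_\alpha(k)\}$. Afterwards firm $k$ is exposed and every exposed firm lies in the former set $\Gamma_k$, so $\mathcal{N}\leq R$. It follows that
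\[
\sum_kQ(\mathcal{E}_k)\leq N^{\kappa+o(1)}\sum_kQ(k\text{ is exposed},\ \mathcal{N}\leq R)
\leq N^{\kappa+o(1)}R=o(M).
\]
Together with (\ref{quiet}) and (\ref{crowd}), this gives $\E_Q(\#\{\bl\text{-missed firms}\};\mathcal{E})=o(M)$.

There are finitely many affordable $\bl$, and $Q(\mathcal{E})\geq p-o(1)$ by (\ref{honest}). So the event in the lemma has $Q$-probability at least $p-o(1)$. It depends only on the data, so by Step 1 the same holds under $Q_0$. Finally, $Q_0$ is a mixture over scores $\eta_\omega\in\Theta_S$, and it involves only $\eta_*$ if $S=\emptyset$.\hfill$\square$

\medskip\noindent\textsc{Proof of Theorem \ref{thm:lower}.}
Take $\psi$ from Lemma \ref{lem:kernel}(ii). For $v\in I_\alpha$ and fixed $\lambda>0$, put
\[
\psi_{\alpha,v,\lambda}(x)=Lh^2\psi\Big(\frac{x-v}{h}\Big),\qquad
h=\Big\{\frac{2\lambda\log N}{nL^2D_\alpha(v)}\Big\}^{1/5}\asymp h_n.
\]
This function has integral zero and an $L$-Lipschitz derivative. When its support lies in $[0,1]$, we have, uniformly in $v$,
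\begin{equation}
n\int\psi_{\alpha,v,\lambda}^2D_\alpha=\{2\lambda+o(1)\}\log N,\qquad
\psi_{\alpha,v,\lambda}(v)\geq\{1-\epsilon_1-o(1)\}w_\alpha(v)\lambda^{2/5}r_n.
\label{height}
\end{equation}
We use cells of length between $\Lambda h_n$ and $2\Lambda h_n$, for a large integer $\Lambda$. Adding to $m_\alpha^0$ one such function inside each cell, multiplied by a number in $[-1,1]$, preserves (A1) for large $n$. This is because $m_\alpha^0$ is linear on $I_\alpha$ and $\|m_\alpha^0\|_\infty<C_0$.

(i) Choose a finite set of costs in $(0,1)$ so fine that, for every $\bx$, some vector of such costs and zeros, with sum less than $5\gamma$, attains $V_{S,A}(\bx)$ up to $\epsilon/2$. Cut each cell into $\Lambda^2$ equal parts, and discard $\lceil\Lambda^{3/2}\rceil$ parts at each end.

The list of the cell consists of the functions $\pm\psi_{\alpha,v,\lambda}$, where $v$ runs over the midpoints of the remaining parts. The level $\lambda$ runs over the chosen costs $c$ if $\alpha\in S$, and over the positive values $\rho(c)$ otherwise. For large $\Lambda$ the supports fit inside the cell, and (B1) and (B2) hold with $\eta_*=\eta^0$.

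Consider a firm in $\mathcal{B}$ that has no coordinate in a discarded part and is not missed for any affordable $\bl$. Use its nearly optimal cost vector and the nearest midpoints, once with all signs positive and once with all signs negative. Its interval contains both resulting values (\ref{target}). Each of its coordinates in $A$ is within $h_n/\Lambda$ of the midpoint used. By (\ref{height}) and continuity, the two values differ by at least $\{V_{S,A}(\bX_k^*)-\epsilon\}r_n$, if $\epsilon_1$ is small and $\Lambda$ and $n$ are large.

A firm has a coordinate in a discarded part with probability at most $C\Lambda^{-1/2}$, which we make smaller than $\epsilon/3$. The law of large numbers and Lemma \ref{lem:plant} with $\epsilon_0=\epsilon/2$ give (i).

(ii) Fix an interior point $\bx^0$ of $\mathcal{B}$. Choose $\bc,\bc'$ that attain $W_{S,A}(\bx^0)$ up to $\epsilon/2$, with entries less than $1$, sums less than $5\gamma$, and positive entries for $\alpha\in S$. Let $v$ be the midpoint of a cell.

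For $\alpha\in A\setminus S$, the list consists of $g^+=\psi_{\alpha,v,\rho(c_\alpha)}$ and $g^-=-\psi_{\alpha,v,\rho(c'_\alpha)}$. A bump of level zero is omitted and replaced by the label $0$. For $\alpha\in S$, put $\lambda=\{(\sqrt{c_\alpha}+\sqrt{c'_\alpha})/2\}^2$ and use
\[
g^+=\sqrt{c_\alpha/\lambda}\,\psi_{\alpha,v,\lambda},\qquad
g^-=-\sqrt{c'_\alpha/\lambda}\,\psi_{\alpha,v,\lambda}.
\]
Obtain $\eta_*$ from $\eta^0$ by subtracting $(g^++g^-)/2$ in every cell of every $\alpha\in S$. In such a cell the total perturbation of $m_\alpha^0$ is $\pm\psi_{\alpha,v,\lambda}$ when $g^\pm$ is selected. It is an intermediate multiple when the label is $0$. So (B1) and (B2) hold.

Selecting $g^+$ in all components is affordable, and so is selecting $g^-$. Let $a>0$, and consider firms within distance $a$ of $\bx^0$ whose coordinates in $A$ are within $ah_n$ of cell midpoints. If $\epsilon_1$ and $a$ are small, (\ref{height}) shows that for these firms the two values (\ref{target}) differ by at least $\{W_{S,A}(\bX_k^*)-\epsilon\}r_n$. By (A4), a firm is of this kind with probability at least $3\epsilon'$, for some $\epsilon'>0$ and all large $n$. The law of large numbers and Lemma \ref{lem:plant} with $\epsilon_0=\epsilon'$ give (ii).\hfill$\square$

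\subsection{Spline-backfitted kernel corridors}

Here ``with high probability'' means with probability tending to one, uniformly over $\eta$ and over the conditional laws of $Y$ allowed by (A2) and (A3). We write $\Ot(a_n)$ for a quantity bounded by $a_n(\log n)^C$ with high probability.

Let $\mathcal{H}$ be the space of functions $g=\mathbf{a}^\top\mathbf{t}+\sum_\alpha g_\alpha(x_\alpha)$ with $g_\alpha\in L^2[0,1]$ and $\int g_\alpha=0$. Give it the norm $\|g\|^2=\E\{b''(\eta)g^2\}$. Conditionally on $\bX$, $g$ is a linear form in $\bT$ with intercept $a_0+\sum_\alpha g_\alpha(X_\alpha)$. Thus (A4) and (A6) give
\begin{equation}
C^{-1}\|g\|^2\leq|\mathbf{a}|^2+\sum\nolimits_\alpha\int g_\alpha^2\leq C\|g\|^2.
\label{norms}
\end{equation}

\begin{lemma}\label{lem:pilot}
Under Assumptions (A1)--(A6), $\hat\eta$ exists uniquely with high probability, and
\[
|\hat\beta-\beta|+\sum\nolimits_\alpha\|\hat m_\alpha-m_\alpha\|_\infty=\Ot(n^{-1/4}).
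\]
For any nonrandom family of at most $n$ linear functionals $\mathcal{L}$ on $\mathcal{H}$ with norms at most $C$,
\begin{equation}
\max\nolimits_{\mathcal{L}}|\mathcal{L}(\hat\eta-\eta)|=\Ot(n^{-19/40}).
\label{functional}
\end{equation}
\end{lemma}

\noindent\textsc{Proof.} Interpolating and recentering each component gives $\bar\eta\in G_n$ with the same $\beta$ and with componentwise sup error $O(n^{-1/2})$. A spline component satisfies $\|g_\alpha\|_\infty^2\leq Cn^{1/4}\int g_\alpha^2$. By (\ref{norms}), the vector $\mathbf{B}$ formed by an orthonormal basis of $G_n$ therefore has Euclidean norm $|\mathbf{B}|\leq Cn^{1/8}$ everywhere.

Let $\E_0$ denote the average over $i\leq n_0$. The expected squared Frobenius distance of $\E_0b''(\eta)\mathbf{B}\mathbf{B}^\top$ from the identity is at most $Cn^{1/2}/n_0$. So this distance is $\Ot(n^{-1/4})$. The gradient of the averaged objective at $\bar\eta$ is $\mathbf{s}+\mathbf{s}'$, where
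\[
\mathbf{s}=\E_0\mathbf{B}\{Y-b'(\eta)\},\qquad
\mathbf{s}'=\E_0\mathbf{B}\{b'(\eta)-b'(\bar\eta)\}.
\]
A second moment calculation gives $|\mathbf{s}|=\Ot(n^{-3/8})$. The Cauchy--Schwarz inequality and the bound on the Gram matrix give $|\mathbf{s}'|=\Ot(n^{-1/2})$.

On the ball of radius $5|\mathbf{s}+\mathbf{s}'|+n^{-1/2}$ about $\bar\eta$, all functions are within $\Ot(n^{-1/4})$ of $\eta$ in sup norm. The negative Hessian there is thus the identity up to $\Ot(n^{-1/4})$ in operator norm. Hence the objective is smaller on the boundary of the ball than at its center. By concavity, it has a unique maximizer, which lies in the ball. With (\ref{norms}) and the spline inequality, this proves the first claim.

The score equation now shows that $\hat\eta-\bar\eta$ has coefficient vector $\mathbf{s}+\Ot(n^{-1/2})$. Therefore, uniformly in $\mathcal{L}$,
\[
\mathcal{L}(\hat\eta-\eta)=\E_0v_{\mathcal{L}}\{Y-b'(\eta)\}+\Ot(n^{-1/2}),
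\]
where $v_{\mathcal{L}}=\mathcal{L}(\mathbf{B})^\top\mathbf{B}$ satisfies $\|v_{\mathcal{L}}\|\leq C$ and $\|v_{\mathcal{L}}\|_\infty\leq Cn^{1/8}$.

Truncate the errors $Y_i-b'\{\eta(\bZ_i)\}$ at $n^{2/5}$. Since $\nu>1/2$, with high probability none of them is changed. Their conditional means move by $O(n^{-3/5})$. Bernstein's inequality and a union bound show that, with high probability, all the centered averages are at most
\[
C\{(\log n/n_0)^{1/2}+n^{1/8+2/5}\log n/n_0\}.
\]
This proves (\ref{functional}).\hfill$\square$

\medskip
The entries of $\mathbf{a}$ and the slope of the projection of $g_\alpha$ are bounded functionals on $\mathcal{H}$. Hence
\begin{equation}
|\hat\beta-\beta|=\Ot(n^{-19/40}),\qquad
\|\hat\ell_\alpha-m_\alpha\|_\infty=\Ot(n^{-19/40})\ \text{ if }m_\alpha\text{ is linear}.
\label{lines}
\end{equation}
Let $\cF$ be the $\sigma$-field generated by the first $n_0$ observations and by $\bZ_1,\ldots,\bZ_n$. Put $\theta(x)=\E\{\tau(x)|\cF\}$.

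\begin{lemma}\label{lem:normal}
Under Assumptions (A1)--(A6), there is an event in $\cF$ of high probability on which the following hold, uniformly over components, smoothers and grid points.

(i) $|\E\{\check m(x)|\cF\}-m_\alpha(x)|\leq e$. If $m_\alpha$ is linear, then $|\theta(x)|\leq N^{-3/8+o(1)}$.

(ii) $\sigma^2(x)=\{1+o(1)\}\|K\|_2^2/\{nhD_\alpha(x)\}$.

(iii) $\sup_z|\Pr\{\tau(x)-\theta(x)\leq z|\cF\}-\Phi(z)|\leq CN^{-1-2\delta}$.

(iv) For every $z$, the conditional variance of $\sum_x1\{|\tau(x)|>z\}$ is at most $\log n$ times its conditional mean.
\end{lemma}

\noindent\textsc{Proof.} By Bernstein's inequality and Lemma \ref{lem:pilot}, with high probability each bin contains of order $\sqrt n$ observations, and $n_I=\{1+o(1)\}n\int_ID_\alpha$. Since the bins are much shorter than $h$, (ii) follows.

Write $g_{-\alpha}=g-g_\alpha$. Taylor's formula gives $b'(\eta)-b'(\hat\eta)=b''(\hat\eta)(\eta-\hat\eta)+\Ot(n^{-1/2})$. Also, $m_\alpha$ varies by $O(n^{-1/2})$ over a bin. So for $v\in I$,
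\[
\E\{R_\alpha(v)|\cF\}=m_\alpha(v)+n_I^{-1}\sum b''\{\eta(\bZ_i)\}(\eta-\hat\eta)_{-\alpha}(\bZ_i)+\Ot(n^{-1/2}).
\]
In the sum we have replaced $b''(\hat\eta)$ by $b''(\eta)$, which costs another $\Ot(n^{-1/2})$.

Condition on the first $n_0$ observations and on which of the others fall in $I$. The summands are then independent and bounded by $\Ot(n^{-1/4})$. Their mean is $\mathcal{L}_I(\eta-\hat\eta)$, where $\mathcal{L}_Ig=\E\{b''(\eta)g_{-\alpha}|X_\alpha\in I\}$. By Hoeffding's inequality, their average is within $\Ot(n^{-1/2})$ of this mean, for all bins at once. By (A4), (A6) and (\ref{norms}), the functionals $\mathcal{L}_I$ have bounded norms. Thus (\ref{functional}) yields
\[
\sup\nolimits_v|\E\{R_\alpha(v)|\cF\}-m_\alpha(v)|=\Ot(n^{-19/40}).
\]
Lemma \ref{lem:kernel}(i) now gives the first part of (i). For linear $m_\alpha$ there is no smoothing bias. The second part then follows from (\ref{lines}) and $\sigma(x)=n^{-2/5+o(1)}$.

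For (iii) we use the Berry--Esseen inequality \cite[Chapter 5]{Pet}: for independent centered variables $\xi_i$ with total variance one, the Kolmogorov distance of $\sum\xi_i$ from $\Phi$ is at most $C\sum\E|\xi_i|^{2+\nu}$. Given $\cF$, the estimator $\check m(x)$ involves $O(nh)$ independent responses, with coefficients $O\{1/(nh)\}$. The bound is therefore $C(nh)^{-\nu/2}\leq CN^{-2\nu}$. By Lemma \ref{lem:pilot}, the true conditional variance is $\sigma^2(x)\{1+\Ot(n^{-1/4})\}$. Both errors are $O(N^{-1-2\delta})$ by the choice of $\delta$.

Finally, windows at grid points more than $C(\log n)^{1/5}$ steps apart meet no common bin. The corresponding statistics are conditionally independent. The covariance of two indicators is at most the mean of either one, which gives (iv).\hfill$\square$

\medskip
From now on we work on the event of Lemma \ref{lem:normal}, and probabilities are conditional on $\cF$.

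\begin{lemma}\label{lem:test}
Fix a component, a smoother and $\rho\in[\delta,1/4]$.

(i) If $|\theta(x)|\geq u\sqrt\rho$ at more than $N^{1/2-\rho+2\delta}$ grid points, then (\ref{test}) fails with high probability.

(ii) If $m_\alpha$ is linear, then (\ref{test}) holds with high probability.
\end{lemma}

\noindent\textsc{Proof.} Let $G(t)=\Phi(t-2u\sqrt\rho)+\Phi(-t-2u\sqrt\rho)$. This function is even and increasing in $|t|$. Gaussian tail bounds give
\[
G(0)=N^{-4\rho+o(1)},\qquad G(u\sqrt\rho)=N^{-\rho+o(1)},\qquad
\sup_{|t|\leq1}|G''(t)|\leq N^{-4\rho+o(1)}.
\]
By Lemma \ref{lem:normal}(iii), the left side of (\ref{test}) has mean $\mu=\sum_x[G\{\theta(x)\}-G(0)]+o(1)$. By Lemma \ref{lem:normal}(iv), its variance is at most $C(N^{1-4\rho}+|\mu|)\log n$.

In case (i), $\mu\geq N^{1/2-2\rho+2\delta+o(1)}\geq N^{2\delta+o(1)}$. Both the standard deviation and the threshold in (\ref{test}) are then $o(\mu)$. In case (ii), Lemma \ref{lem:normal}(i) and $G'(0)=0$ give $|\mu|\leq N^{1/4-4\rho+o(1)}+o(1)$. Both $\mu$ and the standard deviation are then $o(N^{1/2-2\rho+\delta})$. Chebyshev's inequality finishes both cases.\hfill$\square$

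\medskip\noindent\textsc{Proof of Theorem \ref{thm:upper}.}
(i) We first show that, with high probability, for all $\alpha\in A$ and $c\in\mathcal{C}$,
\begin{equation}
\#\{\text{grid points }x:m_\alpha(x)>U_\alpha^+(x,c)\}\leq N^{1-c-\delta}.
\label{count}
\end{equation}
Fix a smoother. If $m_\alpha(x)$ exceeds the upper bound (\ref{typeI}), then $\tau(x)-\theta(x)<-u\sqrt{c+2\delta}$, by Lemma \ref{lem:normal}(i). By Lemma \ref{lem:normal}(iii), the expected number of such points is at most $CN^{1-c-2\delta}$.

Next consider (\ref{typeII}). If the hypothesis of Lemma \ref{lem:test}(i) holds with $\rho=\rho_c$, then with high probability this bound is not offered. Suppose that the hypothesis does not hold. A violation of the upper bound requires $\theta(x)>u\sqrt{\rho_c+4\delta}$ and $\tau(x)\leq\sqrt u$. The first condition holds at no more than $N^{1/2-\rho_c+2\delta}$ points. At each of them, the second has probability at most $N^{-\rho_c-4\delta+o(1)}$. The expected number of violations is thus at most
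\[
N^{1/2-2\rho_c-2\delta+o(1)}\leq N^{1-c-2\delta+o(1)}.
\]
There are finitely many components, smoothers and costs, so Markov's inequality proves (\ref{count}).

For $c=1$ the count in (\ref{count}) is zero. We can therefore define $c_\alpha(x)$ as the smallest $c\in\mathcal{C}$ with $m_\alpha(x)\leq U_\alpha^+(x,c)$. At most $2N^{1-c}$ grid points have $c_\alpha(x)=c$. This is trivial for $c=0$, and otherwise follows from (\ref{count}) at $c-\delta$.

If a vertex has $\sum_{\alpha\in A}c_\alpha(x_\alpha)\leq5\gamma$, then $\sum_{\alpha\in A}m_\alpha(x_\alpha)\leq U^+(\bx)$. Let $5\gamma+\delta'$ be the smallest multiple of $\delta$ strictly greater than $5\gamma$. It follows that $U^+$ is violated at no more than $CN^{q-5\gamma-\delta'}$ vertices. The same argument applies to $U^-$.

Given the sample, a new firm falls in a grid cube with such a vertex with probability at most $CN^{-5\gamma-\delta'}=o(1/M)$. So with high probability no firm does. On the other cubes, multilinear interpolation of $\sum_{\alpha\in A}m_\alpha$ has error at most $dL/(8N^2)$. By (\ref{lines}), the remaining terms of the score are estimated to within $N^{-2}$. This proves (i).

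(ii) At every grid point one of the one-sided smoothers is available. By (\ref{typeI}) and Lemma \ref{lem:normal}(ii), $U_\alpha^+(x,c)-U_\alpha^-(x,c')\leq Cr_n$ for all $c,c'$. Summing and interpolating proves (ii).

(iii) For $\lambda>0$, consider
\[
L(C_*-\|K_*\|_2)h^2+\frac{\|K_*\|_2\,u\sqrt\lambda}{\{nhD_\alpha(x)\}^{1/2}}.
\]
At $h=[\lambda u^2/\{nL^2D_\alpha(x)\}]^{1/5}$ this equals $C_*Lh^2=\{1+o(1)\}w_\alpha(x)\lambda^{2/5}r_n$. For $\lambda\in[\delta,2]$, the ratio $h/h_n$ lies between $\delta^{1/5}/C$ and $C$, with $C$ free of $\delta$. For small $\delta$, this bandwidth is thus matched by one of the smoothers up to a relative error $O(\delta^{4/5})$.

Let $\epsilon_\delta$ denote quantities that tend to zero with $\delta$, uniformly in $\eta$ and $x$. For large $n$, at grid points where all smoothers are available,
\begin{equation}
\min_{(K,h)}\{e+\sigma(x)u\sqrt\lambda\}\leq\{w_\alpha(x)\lambda^{2/5}+\epsilon_\delta\}r_n.
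\label{best}
\end{equation}

Now let $\eta\in\Theta_S$. For $\alpha\in S$, use the same smoother at both ends of (\ref{typeI}), and apply (\ref{best}) with $\sqrt\lambda=(\sqrt{c+2\delta}+\sqrt{c'+2\delta})/2$. This gives
\begin{equation}
U_\alpha^+(x,c)-U_\alpha^-(x,c')\leq\{w_\alpha(x)F_\alpha(c,c')+\epsilon_\delta\}r_n.
\label{length}
\end{equation}
By Lemma \ref{lem:test}(ii), with high probability every $\alpha\in A\setminus S$ is declared linear. For such $\alpha$, apply (\ref{best}) separately to the two ends of (\ref{typeII}). This gives (\ref{length}) again, provided that $|\tau(x)|\leq\sqrt u$ for all smoothers. By Lemma \ref{lem:normal}, this proviso fails at an expected fraction $o(1)$ of the grid points. The grid points at which some smoother is unavailable form a fraction $O(h_n)$.

Sum (\ref{length}) over $\alpha$ and maximize over $\bc,\bc'$. We obtain $U^+-U^-\leq(W_{S,A}+\epsilon_\delta)r_n$ at all but an expected fraction $o(1)$ of the vertices. By (A4), a new firm falls in a cube with an exceptional vertex with probability $o(1)$. Since $W_{S,A}$ is uniformly continuous and $N^{-2}=o(r_n)$, (iii) follows for small $\delta$.\hfill$\square$

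\subsection{Evaluation of the constants}

\noindent\textsc{Proof of Corollary \ref{cor}.}
The ratio $\rho(c)^{2/5}/c$ is largest at $c=5/6$, where $\rho(c)=1/6$. Hence
\begin{equation}
\rho(c)^{2/5}\leq6^{3/5}c/5,\qquad\text{with equality at }c=5/6.
\label{tangent}
\end{equation}
Summing gives the bound on $W_{\emptyset,A}$. This constant is positive exactly when some $c_\alpha$ may exceed $1/2$, that is, when $5\gamma>1/2$.

Part (i) follows from (\ref{concave}) and Jensen's inequality, with $c_\alpha=c'_\alpha=\min(1,5/d)$. In (ii), for $d\leq5$ all costs can equal $1$. For $d\geq6$, six costs equal to $5/6$ attain the bound given by (\ref{tangent}).

For (iii), let $s=|S|$ and $t=\sum_{\alpha\notin S}(c_\alpha+c'_\alpha)/2$. By (\ref{concave}), Jensen's inequality and (\ref{tangent}), the sum in (\ref{W}) is at most
\[
2w\{s^{3/5}(5-t)^{2/5}+6^{3/5}t/5\}.
\]
This is concave in $t$. Its derivative at $0$ is nonpositive if $2s^{3/5}\geq30^{3/5}$, which holds for $s\geq10$. The value at $t=0$ is $W_{S,S}$, attained at $c_\alpha=c'_\alpha=5/s$ for $\alpha\in S$. All the maximizers found have $\bc=\bc'$.\hfill$\square$

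\medskip\noindent\textsc{Proof of (\ref{credit}).}
Let $c,c'$ be the two costs of the linear component. By (\ref{concave}) and Jensen's inequality, the sum in (\ref{W}), divided by $w$, is at most
\[
14^{3/5}(10-c-c')^{2/5}+2^{-2/5}\{(c-1/2)_+^{2/5}+(c'-1/2)_+^{2/5}\}.
\]
If exactly $i$ of the two costs exceed $1/2$, H\"older's inequality bounds this by
\[
(14+2^{-2/3}i)^{3/5}(10-i/2)^{2/5}.
\]
For $i=0,1,2$ the values are about $12.24$, $12.31$ and $12.35$. The last is attained at $c=c'=1/2+(9/2)/(1+7\cdot2^{2/3})<1$, with the remaining budget split equally among the seven nonlinear components. Dividing by $2$ gives (\ref{credit}).\hfill$\square$

\end{document}
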